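# Adversarial Dueling Bandits with Single-Peaked Preferences

Claude

*Autonomous unpublished manuscript*

## Abstract

We study Borda regret in adversarial dueling bandits when the $K$ items are the vertices of a known graph and every user's ranking is single-peaked on that graph. The users may change arbitrarily over the $T$ rounds. On a path, which is the classical left–right axis, we show that the minimax regret is
$$\Theta\big(\min\{T,\ K^{1/3}T^{2/3},\ T^{3/4}\log^{1/4}(e+K^4/T)\}\big).$$
The dependence on the number of items thus becomes logarithmic, and the same upper bound holds on every tree. In contrast, on every 2-connected graph the minimax regret is $\Theta(\min\{T,K^{1/3}T^{2/3}\})$, so closing the path into a cycle erases the entire gain. For an arbitrary graph, the number of rounds needed to learn is governed by the size of its largest block of non-negligible weight. Finally, on a path, one-bit duels permit learning in exponentially fewer rounds than exact observations of Borda scores do.

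## 1 Introduction

In dueling bandits, a learner presents two items to a user and finds out only which one was preferred. Saha, Koren and Mansour [1] formulated the adversarial version, where preferences change arbitrarily and regret is measured by Borda scores. They proved an upper bound of $O((K\log K)^{1/3}T^{2/3})$ and a lower bound of $\Omega(K^{1/3}T^{2/3})$. In particular, no learner achieves small average regret before the horizon reaches order $K$.

Large item sets often come with a known geometry. Temperatures and difficulty levels lie on an axis, and product categories form a hierarchy. Users may disagree about the best point, while each of them likes items less as they move away from his or her own favorite. Such rankings are called *single-peaked* [2, 3].

This assumption suits an adversarial model. The authors of [1] set aside the Condorcet assumption because it makes the adversary favor one item forever. Single-peakedness on an axis gives a weak Condorcet winner in each round but lets it jump anywhere in the next. We therefore ask: *on which geometries does single-peakedness let a learner compete with the Borda winner without trying every item?*

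The Borda scores alone offer little help. Even on an axis, a mixture of two single-peaked rankings can produce scores that are constant on half of the items, except for a spike at one hidden item.

**Our contributions.** Write
$$\rho(K,T):=\min\{T,\ K^{1/3}T^{2/3},\ T^{3/4}\log^{1/4}(e+K^4/T)\}.$$

- We give an algorithm with expected regret $O(\rho(K,T))$ on every tree, whatever its degrees, depth or number of leaves. We prove a matching lower bound on the path for all $K\ge4$ and all $T$, including the logarithm.
- On every 2-connected graph with $K\ge16$, we show that the minimax regret is $\Theta(\min\{T,K^{1/3}T^{2/3}\})$.
- For every connected graph, we bound the horizon needed for average regret $\epsilon$ from both sides by the size of its largest block of weight $\Omega(\epsilon)$. Apart from constant rescalings of $\epsilon$, the bounds differ by a factor $O(\epsilon^{-4}\log K)$.
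- On the path, a learner who observes the exact Borda scores of its two items, instead of the duel, has regret $\Omega(\min\{T,K\})$.

At a small fixed accuracy, a path therefore takes $\Theta(\log K)$ rounds and a cycle takes $\Theta(K)$. The last result also reverses the comparison drawn in [1], where duels are a weaker form of feedback than rewards.

The reason is that one duel can bound the scores of many items. On a tree, a user who prefers $i$ to $y$ also prefers every item between them to $y$. Draw a random opponent $y$ and let it duel the nearest member of some subtree. The outcome is an optimistic estimate of the Borda score of every item in that subtree.

**Related work.** The Borda objective of [1] has been extended to generalized linear models [4], multi-way duels [5], dynamic regret [6] and best-of-both-worlds guarantees [7]. These bounds are polynomial in the number of items or in a feature dimension. Single-peakedness has been studied on trees [3], circles [8] and general graphs [9], and Conitzer [10] elicits single-peaked rankings by asking each voter several comparisons. Unimodal bandits [11] assume a unimodal mean reward, which fails here. We know of no earlier Borda regret bounds that exploit single-peakedness.

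The closest technique is that of Okoroafor, Gupta, Kleinberg and Goh [12]. They estimate the CDF of an adversarial sequence in $[K]$ with $O(\epsilon^{-3}\log K)$ threshold queries, and prove a matching lower bound. We borrow their idea of querying at the quantiles of the current weights and bounding the resulting error by a telescoping sum. Their goal of estimating every value is out of reach on trees, since the leaves of a star can be ranked arbitrarily. We instead control only the increase in score away from a root.

Zuo [13] studies bounded-variation losses on ordered actions and shows that one-point feedback leaves the regret at $\Theta(\sqrt{KT})$. Our Proposition 12 is in the same spirit. We tune the Tsallis regularizer as in Eldowa et al. [14]. Our lower bounds combine the good and bad items of [1], McGarvey's cancellation by reversed rankings [15], and the information cost of noisy binary search [16].

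## 2 Problem Setup

Let $G$ be a connected graph on the items $[K]$, where $K\ge4$. The learner knows $G$ and $T$. A ranking, listed from best to worst, is *single-peaked on $G$* if every item except the first has a neighbor ranked above it. Equivalently, every top segment is connected in $G$.

We identify a ranking with the matrix whose $(i,j)$ entry is $1$ if $i$ is above $j$, $0$ if $i$ is below $j$, and $\frac12$ if $i=j$. Let $\mathcal P(G)$ be the convex hull of the single-peaked rankings.

As in [1], an oblivious adversary fixes $P_1,\dots,P_T$, which here must lie in $\mathcal P(G)$. In round $t$ the learner selects $x_t,y_t\in[K]$, possibly equal, and observes $o_t\sim\mathrm{Ber}(P_t(x_t,y_t))$. The Borda scores and the regret are
$$b_t(i):=\frac1{K-1}\sum_{j\ne i}P_t(i,j),\qquad R_T:=\max_i\sum_{t=1}^T\Big[b_t(i)-\frac{b_t(x_t)+b_t(y_t)}2\Big].$$
We write $R_T^*(G)$ for the minimax value of $\mathbf E[R_T]$. Logarithms are natural, and all implicit constants are universal.

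A *block* of $G$ is a maximal connected subgraph with no cut vertex. It is either a bridge or a maximal 2-connected subgraph. Deleting the edges of a block $H$ leaves one component for each of its $|H|$ vertices, which we call the *branch* of that vertex. Define the *weight* of $H$ and the associated block size by
$$w(H):=1-\frac{\text{size of the largest branch of }H}{K},\qquad \beta_\epsilon:=\max\{|H|:w(H)\ge\epsilon\},$$
with $\beta_\epsilon:=1$ if no block qualifies. Every tree has $\beta_\epsilon\le2$.

## 3 Single-Peaked Adversarial Dueling Bandits

We give one algorithm, Gate-FTRL, for all graphs. It repartitions the items into a few cells in each round and estimates one number per cell.

### 3.1 Gates and Cells

An item $v$ *separates* $i$ from $y$ if every path from $i$ to $y$ contains $v$, where endpoints count. A *region* is either a single item or the vertex set of a connected union of blocks. On a tree, the regions are the subtrees.

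All paths from an item $y$ to a region $X$ first meet $X$ at the same item, the *gate* $g_X(y)$. Indeed, two distinct entry points would give a cycle that leaves $X$ and shares an edge with one of its blocks, whereas every cycle lies in a single block.

Let $W_t$ be $P_t$ with its diagonal replaced by ones. The *shifted score* of an item and the *optimistic score* of a region are
$$s_t(i):=\frac1K\sum_{y\in[K]}W_t(i,y),\qquad u_t(X):=\frac1K\sum_{y\in[K]}W_t(g_X(y),y).$$
Differences of Borda scores equal $K/(K-1)\le4/3$ times the corresponding differences of shifted scores.

Choose as root $r_0$ a centroid of a spanning tree of $G$, so that deleting $r_0$ from that tree leaves components of size at most $K/2$. The *top* of a block $H$ is $g_H(r_0)$, and $H^\circ$ denotes the set of its other items.

The sets $\{r_0\}$ and $H^\circ$ partition $[K]$. They are the *nodes* of a rooted tree, in which the parent of $H^\circ$ is the node containing the top of $H$. Let $D(H)$ be the union of $H^\circ$ and its descendants. This is the set of items outside the branch of the top of $H$.

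Fix an integer $m\ge1$. Discard every node $H^\circ$ with $|D(H)|\le2K/m$. The remaining nodes form a rooted subtree, and $U$ denotes their union. Given a distribution $q$ on $U$, the procedure $\mathrm{Cells}(q)$ partitions $U$ into cells $C$, each with an *anchor* $r_C$.

1. Scan the remaining nodes from the leaves to the root. Mark a node if it has mass at least $1/m$ together with the unmarked descendants reachable from it through unmarked nodes. Always mark the root.
2. Make each item of a marked node a cell, and its own anchor.
3. The unmarked nodes form components of mass less than $1/m$. Anchor each component at the top of its highest block. Greedily merge components with a common anchor into cells of mass less than $2/m$, so that at most one of these cells per anchor has mass less than $1/m$.

By construction, $X_C:=C\cup\{r_C\}$ is a region and $g_{X_C}(r_0)=r_C$.

### 3.2 The Gate-FTRL Algorithm

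> **Algorithm 1: Gate-FTRL**
>
> **Input:** $G$, resolution $m$, and parameters $\alpha\in[\frac12,1)$, $\eta>0$, $\gamma\in(0,1]$.
>
> **For** $t=1,\dots,T$:
> 1. Let $q_t$ minimize $\eta\sum_{\tau<t}\langle q,\hat\ell_\tau\rangle-\frac1{1-\alpha}\sum_iq(i)^\alpha$ over distributions $q$ on $U$.
> 2. Draw a cell $C$ from $\mathrm{Cells}(q_t)$ with probability $q_t(C)$.
> 3. With probability $1-\gamma$, play $(r_C,r_C)$ and set $\hat\ell_t=0$.
> 4. Otherwise, draw $y_t$ uniformly from $[K]$, play it against $x_t=g_{X_C}(y_t)$, and set
> $$\hat\ell_t(i)=\frac{\mathbf 1(i\in C)\,\mathbf 1(x_t\ne y_t)\,(1-o_t)}{\gamma\,q_t(C)}.$$

**Theorem 1.** *Let $n=\min\{K,3m\beta_{1/m}\}$ and $\lambda=2+\log(K/n)$. Set $\alpha=1-1/\lambda$, $\gamma=\min\{1,(e\lambda n/T)^{1/3}\}$ and $\eta=n^{1/2-\alpha}\sqrt{e\lambda\gamma/T}$. Then Algorithm 1 satisfies*
$$\mathbf E[R_T]\le\frac{6T}m+6(\lambda n)^{1/3}T^{2/3}.$$

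**Corollary 2.** *Every connected graph has $R_T^*(G)=O(K^{1/3}T^{2/3})$. Every tree has $R_T^*(G)=O(\rho(K,T))$, which is $O(T^{3/4}\log^{1/4}K)$.*

The proof uses four lemmas. The first is the only place where single-peakedness enters.

**Lemma 3.** *If $v$ separates $i$ from $y$, then $W_t(i,y)\le W_t(v,y)$. Hence $s_t(i)\le u_t(X)$ for every region $X$ and every $i\in X$.*

The second shows that discarding nodes costs little.

**Lemma 4.** *Every remaining block has at most $\beta_{1/m}$ items. For each $i\in[K]$ there is an $i'\in U$ with $s_t(i)\le s_t(i')+2/m$ for all $t$.*

The third shows that the anchors earn, on average, almost the optimistic scores of their cells.

**Lemma 5.** *For every $q$, there are at most $n$ cells, and $\sum_Cq(C)\,[u_t(X_C)-s_t(r_C)]\le2/m$.*

The last gives the moments of the estimates. Here $\mathbf E_t$ conditions on the rounds before $t$.

**Lemma 6.** *If $i$ lies in the cell $C$ in round $t$, then $\mathbf E_t[\hat\ell_t(i)]=1-u_t(X_C)$. Moreover, $\mathbf E_t\big[\sum_iq_t(i)^{2-\alpha}\hat\ell_t(i)^2\big]\le n^\alpha/\gamma$.*

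**Proof overview.** By Lemma 6, the weights have regret $O(\sqrt{\lambda nT/\gamma})$ with respect to the optimistic scores. Optimism can only overrate the comparator, and it overrates the learner by at most $2/m$ per round. Discarding nodes and exploring cost another $2/m+\gamma$ per round.

It is important to play the anchor rather than a member of the cell. Against a fixed opponent, winning probabilities can fall along many branches leaving the root, but they can rise along only one. Appendix A contains the full proof.

## 4 Lower Bounds

All our lower bounds use stationary instances, $P_1=\dots=P_T$. The two tight bounds follow from one lemma, in which the best item is hidden in one of $m$ groups and must also be located within its group.

**Lemma 7.** *Let $m\ge2$ and $0<\epsilon\le1/8$. Split the items into good and bad ones. Let $I_1,\dots,I_m$ be disjoint sets of $\nu$ good items each, and let $B'$ be a set of at least $K/8$ bad items. Suppose that each $a\in I_1\times\dots\times I_m$ has matrices $P^a,P^{a,1},\dots,P^{a,m}\in\mathcal P(G)$, with all good-versus-bad entries in $[1/8,7/8]$, such that:*

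1. *Under $P^a$, all good items have the same Borda score, and every bad item scores at least $1/16$ less.*
2. *$P^{a,j}$ is obtained from $P^a$ by adding $\epsilon$ to the probability that $a_j$ beats $y$, for each $y\in B'$.*
3. *Changing the coordinate $a_j$ changes $P^a$ only on duels between $I_j$ and bad items, and by at most $\epsilon$ on each.*

*Then $R_T^*(G)=\Omega\big(\min\{\epsilon T,\ m\log(e\nu)/\epsilon^2\}\big)$.*

**Proof outline.** Every informative duel involves a bad item and costs constant regret. To distinguish $P^{a,j}$ from $P^a$, the learner must duel $a_j$ itself about $\epsilon^{-2}$ times. Locating $a_j$ first takes about $\epsilon^{-2}\log\nu$ duels. A learner who skips this work in most groups is likely to miss the best item. Appendix B contains the proofs for this section.

**Lower bound for the path.** We place the good items in the middle and the bad items at both ends. Half of the users rank the middle from left to right and insert the left end at some point. The other half rank it from right to left and insert the right end.

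When the two insertion points agree, all good items tie. When they differ by one position, the item between them can gain an advantage. A mixture has room for about $1/\epsilon$ insertion points of weight $\epsilon$, so the search costs about $\epsilon^{-3}\log(\epsilon K)$.

**Theorem 8.** *If $G$ is the path on $K\ge4$ items, then $R_T^*(G)=\Theta(\rho(K,T))$ for all $T\ge1$.*

**Lower bound for 2-connected graphs.** On a cycle, both kinds of user can insert the *same* bad arc. Equal insertion points then cancel and leave nothing to search for. The next lemma finds such a configuration in every 2-connected graph.

Call an ordering of a set of items *reversible* if every item except the first has an earlier neighbor, and every item except the last has a later neighbor.

**Lemma 9.** *Let $G$ be 2-connected with $K\ge16$. There are a set $B$ with $K/8\le|B|\le3K/8$, a reversible ordering $v_1,\dots,v_d$ of the other items, and indices $1\le k_1<k_2<d$ with $k_2-k_1>K/16$, such that every component of $G[B]$ has a neighbor in $\{v_1,\dots,v_{k_1}\}$ and a neighbor in $\{v_{k_2+1},\dots,v_d\}$.*

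**Theorem 10.** *If $G$ is 2-connected with $K\ge16$, then $R_T^*(G)=\Theta(\min\{T,K^{1/3}T^{2/3}\})$ for all $T\ge1$.*

**Lower bound for general graphs.** Any vertex of a block can be made the winner without affecting the duels that avoid its branch. This shows that the block parameter in Theorem 1 is necessary.

**Theorem 11.** *For $\epsilon\in(0,1)$, let $T_\epsilon(G)$ be the least $T\ge1$ with $R_T^*(G)\le\epsilon T$. Every connected graph satisfies*
$$\tfrac14\,\beta_{5\epsilon}\ \le\ T_\epsilon(G)\ \le\ O\big(\beta_{\epsilon/13}\,\epsilon^{-4}\log K\big).$$

Thus a family of graphs can be learned to every fixed accuracy in $\mathrm{polylog}(K)$ rounds if and only if $\beta_\epsilon$ is at most polylogarithmic for every fixed $\epsilon$.

**Lower bound for score feedback.** The logarithmic dependence on $K$ cannot be obtained from the scores alone.

**Proposition 12.** *Let $G$ be the path on $K\ge8$ items. If the learner observes $b_t(x_t)$ and $b_t(y_t)$ exactly, in place of $o_t$, then the minimax regret is $\Omega(\min\{T,K\})$.*

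## 5 Conclusion and Future Scopes

Single-peakedness helps an adversarial dueling learner through the cut vertices of the underlying graph. On trees it makes the dependence on $K$ logarithmic, and the path is the hardest tree up to constants. On 2-connected graphs, the lower bound of the unrestricted problem remains in force.

Our bounds concern expected regret against an oblivious adversary, with a known graph. We have not determined the exact rate for each individual tree, or for graphs with blocks of intermediate size. It would also be interesting to find the optimal regret on trees in the fixed-gap model of [1].

## A Appendix for Section 3

**Proof of Lemma 3.** By linearity, it suffices to consider a single ranking. Then $W_t(i,y)=1$ exactly when $i$ belongs to the top segment ending at $y$. That segment is connected and contains $y$, so if it contains $i$, it contains $v$. For the second claim, take $v=g_X(y)$ and average over $y$. ∎

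**Proof of Lemma 4.** Let $H$ be a remaining block and let $v\in H^\circ$. The branch of $v$ is attached to the rest of $G$ only at $v$, so it is connected in the spanning tree. It avoids $r_0$ and therefore has at most $K/2$ items. The branch of the top has $K-|D(H)|$ items. Hence
$$w(H)\ge\min\Big\{\frac12,\frac{|D(H)|}K\Big\}\ge\frac{|D(H)|}{2K}>\frac1m,$$
which gives $|H|\le\beta_{1/m}$.

If $i\in U$, take $i'=i$. Otherwise, let $H^\circ$ be the highest discarded node with $i\in D(H)$, and let $i'\in U$ be the top of $H$. This item separates $i$ from every $y\notin D(H)$. Lemma 3 gives $s_t(i)\le s_t(i')+|D(H)|/K\le s_t(i')+2/m$. ∎

**Proof of Lemma 5.** Write $\beta=\beta_{1/m}$. The marked nodes other than the root account for disjoint sets of mass at least $1/m$, so there are at most $m$ of them. By Lemma 4, all marked nodes together contain at most $1+m(\beta-1)\le m\beta$ items, and every anchor is one of these items.

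Step 2 therefore creates at most $m\beta$ cells. Step 3 creates at most $m$ cells of mass at least $1/m$ and at most $m\beta$ others. The total is at most $3m\beta$, and it is also at most $K$.

Cells from Step 2 have $u_t(X_C)=s_t(r_C)$. Cells from Step 3 have $q(C)<2/m$ and, by Lemma 3, $u_t(X_C)\ge s_t(r_C)$. It therefore suffices to prove, for each opponent $y$, that
$$\sum_C\big[W_t(g_{X_C}(y),y)-W_t(r_C,y)\big]\le1.\tag{1}$$

Fix a simple path $\Pi$ from $r_0$ to $y$. Let $r_0=z_0,z_1,\dots,z_k=y$ be the items separating $r_0$ from $y$, in their order along $\Pi$. The item $z_{j+1}$ separates $z_j$ from $y$, because otherwise one could follow $\Pi$ to $z_j$ and then reach $y$ without visiting $z_{j+1}$. By Lemma 3, the sequence $W_t(z_j,y)\in[0,1]$ is nondecreasing.

Consider a cell with $g:=g_{X_C}(y)\ne r_C$. The other cells contribute zero to (1). Since $r_0$ and $y$ have different gates, every path from $r_0$ to $y$ meets $X_C$, first at $r_C$ and last at $g$. So $r_C=z_j$ and $g=z_{j'}$ for some $j<j'$.

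The path $\Pi$ cannot leave $X_C$ between these two items, since an outside item on that stretch would have two entry points. Thus $z_{j+1},\dots,z_{j'}\in C$. The cells are disjoint, so their index intervals $(j,j']$ are disjoint. The left side of (1) is therefore a sum of increments of a nondecreasing $[0,1]$-valued sequence over disjoint intervals, and is at most $1$. ∎

**Proof of Lemma 6.** The cell $C$ is explored with probability $\gamma q_t(C)$. Given this event and $y_t=y$, the bit $\mathbf 1(x_t\ne y_t)(1-o_t)$ has mean $1-W_t(g_{X_C}(y),y)$. Averaging over $y$ proves the first claim.

For $i\in C$ we also have $\mathbf E_t[\hat\ell_t(i)^2]\le1/(\gamma q_t(C))$. Hence
$$\mathbf E_t\Big[\sum_iq_t(i)^{2-\alpha}\hat\ell_t(i)^2\Big]\le\frac1\gamma\sum_C\frac{\sum_{i\in C}q_t(i)^{2-\alpha}}{q_t(C)}\le\frac1\gamma\sum_Cq_t(C)^{1-\alpha}\le\frac{n^\alpha}\gamma,$$
where the last step uses concavity and Lemma 5. ∎

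**Proof of Theorem 1.** If $e\lambda n\ge T$, the claimed bound exceeds $T$ and holds trivially. Assume otherwise.

We use the standard guarantee for follow-the-regularized-leader with Tsallis entropy [14, 17]. For any nonnegative loss vectors on at most $K$ items, the distributions in line 1 satisfy, for every $i'\in U$,
$$\sum_t\big[\langle q_t,\hat\ell_t\rangle-\hat\ell_t(i')\big]\le\frac{K^{1-\alpha}}{\eta(1-\alpha)}+\frac\eta{2\alpha}\sum_t\sum_iq_t(i)^{2-\alpha}\hat\ell_t(i)^2.\tag{2}$$
Here $\alpha\ge\frac12$ and $K^{1-\alpha}=n^{1-\alpha}(K/n)^{1/\lambda}\le e\,n^{1-\alpha}$. By Lemma 6, the expectation of the right side is at most
$$\frac{e\lambda n^{1-\alpha}}\eta+\frac{\eta Tn^\alpha}\gamma=2\sqrt{\frac{e\lambda nT}\gamma}.$$

Let $i^*$ be a best item in hindsight, and let $i'$ be the item that Lemma 4 assigns to it. Both are deterministic, because the adversary is oblivious. Lemmas 3–6 give
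$$\mathbf E_t\big[\langle q_t,\hat\ell_t\rangle-\hat\ell_t(i')\big]\ge s_t(i')-\sum_Cq_t(C)u_t(X_C)\ge s_t(i^*)-\sum_Cq_t(C)s_t(r_C)-\frac4m.$$
The learner's conditional expected shifted score is at least $\sum_Cq_t(C)s_t(r_C)-\gamma$. Summing over $t$ and converting to Borda scores,
$$\mathbf E[R_T]\le\frac43\Big(\frac{4T}m+\gamma T+2\sqrt{\frac{e\lambda nT}\gamma}\Big)=\frac{16T}{3m}+4(e\lambda n)^{1/3}T^{2/3}.$$
Since $4e^{1/3}<6$, the theorem follows. ∎

**Proof of Corollary 2.** The function $x\mapsto x(2+\log(K/x))$ increases on $(0,K]$, so $\lambda n\le2K$. Taking $m=T$ proves the first claim. It also proves the second when $T>K^4$, since then $\rho(K,T)=K^{1/3}T^{2/3}$.

For $T\le K^4$, put $z=K^4/T$, $\Lambda=\log(ez)$ and $\mu=(T/\Lambda)^{1/4}\le K$. We have $\Lambda=\Theta(\log(e+z))$, $\Lambda\le3z^{1/3}$ and $K^{1/3}T^{2/3}=T^{3/4}z^{1/12}$. Also, $\log(eK/\mu)=(3+\Lambda+\log\Lambda)/4$ lies in $[\Lambda/4,\Lambda]$. Therefore
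$$\rho(K,T)=\Theta\Big(\frac T{\max\{1,\mu\}}\Big),\qquad \mu^4\log(eK/\mu)=\Theta(T).\tag{3}$$

If $\mu<1$, the trivial bound $T$ suffices. Otherwise take $m=\lceil\mu\rceil$. On a tree, $n\le6m\le12\mu$, so $\lambda n=O(\mu\log(eK/\mu))=O(T/\mu^3)$. Theorem 1 gives regret $O(T/\mu)$. ∎

## B Appendix for Section 4

**Proof of Lemma 7.** Fix a learner and include its random seed in the transcript. If $p,p'\in[1/8,7/8]$ and $|p-p'|\le\epsilon$, then
$$\mathrm{KL}(\mathrm{Ber}(p)\,\|\,\mathrm{Ber}(p'))\le\frac{\epsilon^2}{p'(1-p')}\le10\epsilon^2.$$
The chain rule therefore gives the following fact.

> $(\ast)$ Suppose two of the instances differ only on a set $\mathcal D$ of good-versus-bad duels, and by at most $\epsilon$ on each. Stop the transcript just before the number of duels from $\mathcal D$ would exceed $x$, or after round $T$ if this never happens. The two laws of the stopped transcript have KL divergence at most $10\epsilon^2x$.

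Draw $a$ uniformly. Let $\mathbb P_0$ and $\mathbb P_j$ be the joint laws of $a$ and the transcript under $P^a$ and $P^{a,j}$, respectively. Set $n_0=1/(500\epsilon^2)$ and $\kappa=\max\{1,(\log\nu)/16\}$, and define three counts:

- $N_j$ is the number of duels between $I_j$ and bad items.
- $M_j$ is the number of duels between $a_j$ and bad items.
- $S_j$ is the number of the $2T$ selections $x_t,y_t$ that lie in $I_j$.

On a stationary instance, every round has nonnegative regret. Under $P^a$, a duel involving a bad item costs at least $1/32$. So if $\sum_j\mathbf E_0[N_j]\ge m\kappa n_0/8$, some $P^a$ forces regret $\Omega(m\log(e\nu)/\epsilon^2)$, and we are done.

Assume otherwise. Markov's inequality, and the fact that at most one $j$ has $S_j>T$, give
$$\frac1m\sum_j\mathbb P_0(N_j>\kappa n_0)\le\frac18,\qquad\frac1m\sum_j\mathbb P_0(S_j>T)\le\frac12.\tag{4}$$
We claim that every $j$ also satisfies
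$$\mathbb P_0(N_j\le\kappa n_0,\ M_j>n_0)\le\frac1{20}.\tag{5}$$

If $\kappa=1$, the event in (5) is empty. Otherwise $\log\nu=16\kappa$. Condition on the coordinates of $a$ other than $a_j$, and stop the transcript just before $N_j$ would exceed $\kappa n_0$. Let $Y$ be the set of items of $I_j$ that have more than $n_0$ duels against bad items in the stopped transcript. Then $|Y|\le\kappa$, and the event in (5) implies $a_j\in Y$. Let $p$ be the probability that $a_j\in Y$.

Compare this experiment with one in which $a_j$ is still uniform, but the transcript is generated using a fixed value of the $j$th coordinate. In that experiment, $a_j\in Y$ has probability at most $\kappa/\nu$. By condition 3 and $(\ast)$, the KL divergence between the two joint laws is at most $\kappa/50$. Data processing gives
$$p\log(\nu/\kappa)-\log2\le\kappa/50.$$
Since $\log(\nu/\kappa)\ge15\kappa$, we obtain $p\le(1/50+\log2)/15<1/20$, which proves (5).

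Let $E_j=\{M_j\le n_0,\ S_j\le T\}$. By (4) and (5), some $j$ has
$$\mathbb P_0(E_j)\ge1-\frac18-\frac12-\frac1{20}>\frac3{10}.$$
For fixed $a$, this event is determined by the transcript stopped just before $M_j$ would exceed $n_0$. By condition 2, $(\ast)$ and Pinsker's inequality, its probabilities under $P^a$ and $P^{a,j}$ differ by at most $1/10$. Hence $\mathbb P_j(E_j)\ge1/5$.

Under $P^{a,j}$, the item $a_j$ leads every other item by at least $\epsilon|B'|/(K-1)\ge\epsilon/8$. On $E_j$, at least $T$ selections differ from $a_j$, and each costs at least $\epsilon/16$. Some $P^{a,j}$ therefore forces expected regret at least $\epsilon T/80$. ∎

**Proof of Theorem 8.** The upper bound is Corollary 2. For the lower bound, put $h=\lfloor K/4\rfloor\ge K/8$ and $d=K-2h\ge K/2$. The bad items are the $h$ leftmost items $L$ and the $h$ rightmost items $R$, each listed from the inside outward. The good items are $v_1,\dots,v_d$, from left to right.

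For $0\le k\le d$, both of the following rankings are single-peaked:
$$F_k=(v_1,\dots,v_k,\ L,\ v_{k+1},\dots,v_d,\ R),\qquad \bar F_k=(v_d,\dots,v_{k+1},\ R,\ v_k,\dots,v_1,\ L).$$
Take an integer $2\le m\le K/2$ and $0<\epsilon\le1/(4m)$. Let $I_1,\dots,I_m$ be disjoint intervals of $\nu=\lfloor d/m\rfloor\ge K/(4m)$ good items. Identifying a good item with its index, define
$$P^a=\frac{1-2m\epsilon}4\,(F_0+\bar F_0+F_d+\bar F_d)+\epsilon\sum_{j=1}^m(F_{a_j-1}+\bar F_{a_j-1}),$$
$$P^{a,j}=P^a+\epsilon\,(F_{a_j}-F_{a_j-1}).$$
These matrices lie in $\mathcal P(G)$. We check the hypotheses of Lemma 7 with $B'=L$.

Each of $F_0,\bar F_0,F_d,\bar F_d$ has weight at least $1/8$, and the rankings $\bar F_k$ have total weight $1/2$. A good item beats $L$ in every $\bar F_k$ and in $F_d$, and loses to $L$ in $F_0$. The situation for $R$ is symmetric. So all good-versus-bad entries lie in $[5/8,7/8]$.

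Under $\frac12(F_k+\bar F_k)$, duels between good items are fair, as are duels between $L$ and $R$. The item $v_i$ beats $L$ in $F_k$ exactly when $i\le k$, and beats $R$ in $\bar F_k$ exactly when $i>k$. Hence, under $P^a$,
$$(K-1)\,b(v_i)=\frac{d-1}2+\frac{3h}2,\qquad (K-1)\,b(y)\le(h-1)+\frac h2+\frac{3d}8\quad\text{for bad }y.$$
The difference is at least $d/8\ge K/16$, which gives condition 1.

Passing from $F_{k-1}$ to $F_k$ only moves $v_k$ above $L$, which gives condition 2. Changing $a_j$ moves only items of $I_j$ across $L$ in one ranking of weight $\epsilon$, and across $R$ in another. This gives condition 3.

Since $\nu\ge\max\{1,K/(4m)\}$, Lemma 7 yields
$$R_T^*(G)=\Omega\big(\min\{\epsilon T,\ m\log(eK/m)/\epsilon^2\}\big).\tag{6}$$

If $T>K^4$, take $m=\lfloor K/2\rfloor$ and $\epsilon=\frac12(K/T)^{1/3}\le1/(4m)$. Then (6) is $\Omega(K^{1/3}T^{2/3})$.

If $T\le K^4$, let $m$ be an integer in $[2,K/2]$ nearest to the number $\mu$ in (3), and take $\epsilon=1/(4m)$. Then $m=\Theta(\max\{1,\mu\})$. The function $x^4\log(eK/x)$ increases on $(0,K]$, and $m<\mu$ implies $m=\Theta(\mu)$, so (3) gives $m^4\log(eK/m)=\Omega(T)$. Thus (6) is $\Omega(T/m)=\Omega(\rho(K,T))$. ∎

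**Proof of Lemma 9.** We use the $st$-numbering theorem [18]: in a connected graph with no cut vertex, any two distinct vertices are the first and last items of some reversible ordering. The theorem is usually stated for adjacent vertices, and the general form follows by temporarily adding the edge between them. Note also that all prefixes and suffixes of a reversible ordering are connected.

Call a nonempty proper subset $A\subset[K]$ *removable* if $G[A]$ is connected and $[K]\setminus A$ has a reversible ordering whose first and last items both have neighbors in $A$. The complement of a single item is removable.

Let $A$ be a smallest removable set with $|A|>3K/8$. Let $S$ be its complement, ordered in this way from $x$ to $x'$, where possibly $x=x'$. Choose a neighbor $z\in A$ of $x'$. Let $D_1,\dots,D_l$ be the components of $G[A]-z$, with $D_1$ the largest. Each $D_j$ has a neighbor of $z$, and it also has a neighbor in $S$ because $G-z$ is connected.

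Contract $S$ to one vertex in $G[S\cup D_j\cup\{z\}]$. We check that the resulting graph has no cut vertex. Deleting $S$ or $z$ leaves it connected. After deleting an item $y\in D_j$, every other item of $D_j$ still has a path to $S\cup\{z\}$, since $G-y$ is connected and $D_j$ has no other outside neighbors. Moreover, $S$ and $z$ are adjacent.

Apply the $st$-numbering theorem from $S$ to $z$ to order each $D_j$. It follows that, for any subcollection of the components,
$$(S,\ D_{j_1},\dots,D_{j_p},\ z)\quad\text{is reversible.}\tag{7}$$

*Case 1: $|D_1|<K/8$.* The components contain more than $3K/8-1$ items in total. Let $B$ be a union of components with $K/8\le|B|<K/4$. The other components contain more than $K/8-1\ge K/16$ items. Use the ordering (7) on these other components, with $k_1=|S|$ and $k_2=d-1$.

*Case 2: $|D_1|\ge K/8$.* We show that $D_1$ is removable. By (7), the set $S^+=[K]\setminus D_1$ has a reversible ordering from $x$ to $z$. If $x$ has a neighbor in $D_1$, this ordering suffices.

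Otherwise, $x$ has a neighbor in the connected set $A\setminus D_1$. Then $G[S^+]$ contains a path from $x$ to $z$ with interior in $S$, and one with interior in $A\setminus D_1$. Deleting an item other than $x$ and $z$ leaves one of these paths intact, and that path joins the remaining prefix and suffix of the ordering. Deleting $x$ or $z$ leaves just a suffix or a prefix. So $G[S^+]$ has no cut vertex. It therefore has a reversible ordering that starts at a neighbor of $D_1$ in $S$ and ends at $z$.

In both situations $D_1$ is removable, so the minimality of $A$ gives $|D_1|\le3K/8$. Take $B=D_1$ with the ordering just found, and set $k_1=1$ and $k_2=d-1$. Then $k_2-k_1\ge5K/8-2>K/16$. ∎

**Proof of Theorem 10.** The upper bound follows from Corollary 2 and $R_T\le T$. For the lower bound, apply Lemma 9 and let $B$ be the set of bad items.

Fix an ordering $B_1$ of $B$ in which each item has a neighbor that is earlier in $B_1$ or lies in $\{v_1,\dots,v_{k_1}\}$. Fix $B_2$ in the same way using $\{v_{k_2+1},\dots,v_d\}$. The following rankings are then single-peaked:
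$$J_k=(v_1,\dots,v_k,\ B_1,\ v_{k+1},\dots,v_d)\qquad(k_1\le k\le d),$$
$$\bar J_k=(v_d,\dots,v_{k+1},\ B_2,\ v_k,\dots,v_1)\qquad(0\le k\le k_2).$$
For $k_1\le k\le k_2$, consider
$$P=\tfrac14\,(J_d+\bar J_0+J_k+\bar J_k).$$
Its good-versus-good entries are $1/2$, its good-versus-bad entries are $3/4$, and its bad-versus-bad entries depend only on $B_1$ and $B_2$. So $P$ does not depend on $k$.

A good item has $(K-1)b=(d-1)/2+3|B|/4$, and a bad item has $(K-1)b\le|B|-1+d/4$. The difference is at least $(d-|B|)/4\ge K/16$.

For $k_1<k\le k_2$ and $\epsilon\le1/8$, the matrix $P+\epsilon(J_k-J_{k-1})$ lies in $\mathcal P(G)$, as one sees by representing $P$ with the index $k-1$. It differs from $P$ only by adding $\epsilon$ to the probability that $v_k$ beats each bad item.

Lemma 7 therefore applies with $B'=B$, $P^a=P$, and the $m=k_2-k_1\ge2$ singleton groups $\{v_k\}$. Condition 3 is vacuous. Since $m>K/16$, taking $\epsilon=\frac18\min\{1,(K/T)^{1/3}\}$ proves the theorem. ∎

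**Proof of Theorem 11.** For the upper bound, take $m=\lceil12/\epsilon\rceil\le13/\epsilon$ in Theorem 1. The regret is at most $\epsilon T$ once $T\ge12^3\lambda n/\epsilon^3$. Here $\lambda=O(\log K)$ and $n\le39\beta_{\epsilon/13}/\epsilon$.

For the lower bound, we show that every block $H$ satisfies
$$R_T^*(G)\ge\tfrac14\,w(H)\,T_0,\qquad T_0:=\min\{T,\lfloor|H|/4\rfloor\}.\tag{8}$$
If $w(H)\ge5\epsilon$, this gives $R_T^*(G)>\epsilon T$ for all $1\le T\le|H|/4$, as required.

Fix a breadth-first ordering of each branch of $H$, starting at its vertex in $H$. For $x\in H$, take a reversible ordering $(z_1,\dots,z_k,x)$ of $H$ in which $z_1$ is a neighbor of $x$. In each of the lists $(x,z_1,\dots,z_k)$ and $(x,z_k,\dots,z_1)$, replace every vertex by its ordered branch. This gives two single-peaked rankings. Let $P^x$ be their average.

Under $P^x$, the item $x$ has Borda score $1$. An item in any other branch loses with probability at least $1/2$ to each item outside its own branch, so its score is at most $1-w(H)/2$.

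Let $Q$ be the matrix that equals $1/2$ across branches and follows the fixed orderings within branches. It agrees with $P^x$ on every duel that avoids the branch of $x$.

When run on $Q$, a learner touches at most $|H|/2$ branches in $T_0$ rounds. So for some $x$, the branch of $x$ is untouched with probability at least $1/2$. That event has the same probability under $P^x$, where it entails regret at least $w(H)T_0/2$. This proves (8). ∎

**Proof of Proposition 12.** With the rankings from the proof of Theorem 8, define
$$Q^k=\tfrac14\,(F_k+\bar F_{k-1}+F_{d-k}+\bar F_{d-k}),\qquad k\in[d].$$
Summed over these four rankings, each item of $L$ beats $d$ good items and each item of $R$ beats $d-1$. The scores of bad items therefore do not depend on $k$, and they satisfy $(K-1)b\le3h/2-1+d/4$.

Every good item other than $v_k$ has $(K-1)b=(d-1)/2+3h/2$, and $v_k$ has $h/4$ more. So $v_k$ leads every other item by at least $1/32$, and the observations do not depend on $k$ until $v_k$ is played.

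Draw $k$ uniformly. With probability at least $1/2$, the learner misses $v_k$ during the first $\min\{T,\lfloor d/4\rfloor\}$ rounds. Since $d\ge K/2\ge4$, its expected regret is $\Omega(\min\{T,K\})$. ∎
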